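\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\lea}{\stackrel{{}_+}{<}}
\newcommand{\gea}{\stackrel{{}_+}{>}}
\newcommand{\eqa}{\stackrel{{}_+}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cei}[1]{\lceil #1\rceil}
\newcommand{\csoph}{\operatorname{csoph}}

\begin{document}

\title{Invariant Algorithmic Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic statistics seeks to separate the meaningful information in an
individual string from the noise. We determine what such a separation can
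achieve if it must not depend on how the data are encoded. Call a function
$f$ of strings, computable or not, a statistic if $f(x)$ can be obtained
from a shortest program for $x$ with $O(1)$ extra bits. Call it invariant
if it maps strings carrying the same information to strings carrying the
same information. We prove that an invariant statistic either retains all
of $x$, for every $x$, or retains nothing beyond the number $K(x)$, for
every $x$. Both alternatives hold up to an additive constant. Thus the two
extreme sufficient statistics of G\'acs, Tromp, and Vit\'anyi are, up to
equivalence, the only invariant ones. Next we require invariance only under
explicitly given permutations of the $n$-bit strings, with logarithmic
precision and at a cost linear in the complexity of the permutation. Then a
statistic that is not lossless holds $O(\csoph(x)+\log n)$ bits, where
$\csoph$ is coarse sophistication, and this bound is attained up to a
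constant factor. Finally, algorithmic information is rigid: a function
preserves the mutual information of all pairs up to an additive constant if
and only if $x$ and $f(x)$ always carry the same information.
\end{abstract}

\begin{IEEEkeywords}
Algorithmic information theory; foundations of statistics; invariance;
Kolmogorov complexity; mutual information, algorithmic; nonstochastic
objects; sophistication; sufficient statistic, algorithmic.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata} can be written down in many ways. A picture may be
stored row by row, in another basis, or in compressed form, and whatever is
meaningful in it is present in all three files. Kolmogorov complexity
respects this: a computable one-to-one recoding changes the {\em amount} of
information by at most a constant. A statistician wants more than an
amount. The task is to name a {\em part} of the information as structure and
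to discard the rest. We ask which rules for naming a part are as independent
of the encoding as complexity itself.

{\bf Probabilistic Statistics:}
In Fisher's theory \cite{Fi22} the relevant part of the data is singled out
by a family of distributions that is fixed in advance. If the sample space
is relabeled, the family is relabeled with it, and the minimal sufficient
statistic holds the same information as before. Invariance is automatic
here, because the meaning is supplied from outside.

{\bf Algorithmic Statistics:}
Kolmogorov proposed to do without such a family. His proposal was developed
into a theory by G\'acs, Tromp, and Vit\'anyi \cite{GTV}. A finite set $S$
containing $x$ is {\em optimal} if $K(S)+\log|S|$ equals $K(x)$ up to a
constant, and a shortest program for an optimal set is an {\em algorithmic
sufficient statistic}. The singleton $\{x\}$ is always optimal. One hopes
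that the simplest optimal set expresses the meaning of $x$.

The findings of \cite{GTV} went against this hope. Suppose that sets are
described {\em implicitly}, by an enumeration together with
$\lfloor\log|S|\rfloor$. Then
\[
 S^k=\{y:K(y)\le k\}
\]
is a simplest optimal set for every $x$ of complexity $k$, so the minimal
sufficient statistic records the number $K(x)$ and nothing else. Suppose
instead that sets are described {\em explicitly}, as complete lists. Then
more complex statistics are needed for some strings, but these strings are
exceptional and share information with the halting problem. In neither case
do we find anything like the subject of a picture.

This could be a defect of two-part codes, of finite set models, or of the
criterion of minimality. We show that it is none of these. It follows from
two requirements that do not mention models at all.

{\bf Invariance:}
The first requirement is that the summary $f(x)$ is contained in the data:
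it can be computed from a shortest program $x^*$ with a bounded number of
extra bits. Every algorithmic sufficient statistic has this property
\cite{GTV}. The extra bits may depend on $x$ in any way, so $f$ need not be
computable or even definable. The second requirement is that equivalent data
have equivalent summaries.

Every string $x$ is equivalent to the incompressible string $x^*$. A rule
that finds no structure in incompressible strings therefore cannot be both
invariant and informative. This familiar remark says nothing about other
rules. A noncomputable rule is free to select half of the information in an
incompressible string, and to do so on a sparse set of strings only. The
problem is to control all rules at all strings.

{\bf Background and Related Work:}
Strings without simple explicit models were constructed by Shen
\cite{Sh83}, and sharp bounds were given in \cite{GTV}. Vereshchagin and
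Vit\'anyi \cite{VV04} described the possible trade-offs between the
complexity and the fit of a model. The fact that the standard models carry
only information about the halting problem led Vereshchagin \cite{Ve16} to
require that a model be obtained from the data by a short total program.
For a survey see \cite{VS17}. Coarse sophistication, which measures how far
a string is from having a simple optimal model, is due to Antunes and
Fortnow \cite{AF09}; see also \cite{ABST}. Bloem, de Rooij, and Adriaans
\cite{BRA15} examined the existing definitions of sophistication and argued
that the two-part approach is unlikely to succeed. These works study
particular definitions. We know of no earlier classification of all
invariant ones.

The closest result in form concerns infinite sequences. Slaman and Steel
\cite{SS88} proved, under the axiom of determinacy, that a Turing-invariant
function with $f(x)\le_T x$ is equivalent to a constant or to the identity
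on a cone of Turing degrees. The first part of Martin's conjecture asserts
that without the condition $f(x)\le_T x$ the function is constant or above
the identity on a cone; see \cite{LS}. Theorems~\ref{t.main}
and~\ref{t.expl} below can be read as counterparts of these two statements
for finite strings. We use different methods and claim nothing about Turing
degrees.

The law of information non-increase \cite{Le74,GTV} implies that computable
one-to-one maps preserve mutual information. Hutter \cite{Hu25} notes that
they are approximate isometries of information distance \cite{BGLVZ}, and
raises the subject of its endomorphisms and automorphisms. For mutual
information we prove a converse.

Our two counting lemmas adapt known ideas. The first takes a union bound
over the labelings of a random graph, as in the partition expanders of
Gavinsky and Pudl\'ak \cite{GP14}. The second shows that one small graph
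cannot host many independent random graphs, as in the argument of Hatami and
Hatami \cite{HH22}. Both are proved in full.

{\bf Outline of this Work:}
Section~\ref{s.kc} gives the definitions and Section~\ref{s.count} the
counting lemmas.

Section~\ref{s.inv} contains the main result. For an invariant statistic
$f$, either $K(x\mid f(x)^*)=O(1)$ for all $x$, or
$K(f(x)\mid K(x)^*)=O(1)$ for all $x$. There are no exceptional strings.
If the hypotheses hold only with logarithmic precision, then so does the
conclusion. For the proof we construct a few permutations with the following
property: the strings at which an intermediate summary could be consistent
with all of them form a small enumerable set. Such strings are compressible,
whereas every string is equivalent to an incompressible one.

One may object that passing from $x$ to $x^*$ is too violent a recoding. In
Section~\ref{s.expl} we therefore admit only permutations of $\{0,1\}^n$
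given by complete tables. We allow $f(x)$ to change by a constant times the
sum of $\log n$ and the complexity of the table. Now the non-stochastic
objects reappear. Up to a constant factor and a logarithmic term, coarse
sophistication is the largest amount of information that such a statistic
can hold without being lossless. The underlying dichotomy holds for
arbitrary functions with this invariance, whether or not they are
statistics. Section~\ref{s.prob} draws its consequence for probabilistic
sufficiency.

In Section~\ref{s.rigid} we show that a function satisfying
$I(f(x):f(y))=I(x:y)+O(1)$ for all $x,y$ changes each string by only $O(1)$
bits of information. In this sense the amounts of information that strings
share determine what the information is.

\begin{notation}
\rm
As in \cite{GTV}, the signs $\lea$, $\gea$, $\eqa$ denote relations that
hold up to an additive constant. Logarithms are binary, $l(x)$ is the length
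of the string $x$, and $\tup{\cdot,\cdot}$ is a computable pairing, extended
to tuples. Numbers and other finite objects are identified with strings.
\end{notation}

\section{Kolmogorov Complexity}\label{s.kc}

We use prefix complexity $K$; see \cite{LV} for background. Among the
shortest programs for $x$, the first to halt in a fixed dovetailing is
denoted by $x^*$. It is computable from $x$ and $K(x)$.

Two counting facts are used throughout. At most $2^t$ strings $x$ satisfy
$K(x\mid\beta)\le t$. Conversely, if a fixed algorithm, given $\beta$,
computes $t$ and enumerates a set of at most $2^t$ strings, then each of
these has $K(x\mid\beta)\lea t$.

\subsection{Additivity and the Triangle Inequality}

We need the additivity of complexity \cite{Ga74,Ch75},
\begin{equation}\label{e.add}
 K(x,y)\eqa K(x)+K(y\mid x^*),
\end{equation}
and the directed triangle inequality \cite[Theorem II.1]{GTV},
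\begin{equation}\label{e.tri}
 K(x\mid y^*)\lea K(z\mid y^*)+K(x\mid z^*).
\end{equation}
Taking $x=u^*$ and $z=u$ in (\ref{e.tri}) gives
\begin{equation}\label{e.star}
 K(u^*\mid y^*)\eqa K(u\mid y^*).
\end{equation}
So, given a shortest program, $u^*$ and $K(u)$ cost no more than $u$ does.
This is what makes constant precision possible below. From (\ref{e.add}) we
also have
\begin{equation}\label{e.diff}
 K(y\mid u^*)\eqa K(y)-K(u)+K(u\mid y^*).
\end{equation}
In Section~\ref{s.expl} the rougher conditional form of (\ref{e.add})
suffices: $K(x,y\mid\beta)$ equals $K(x\mid\beta)+K(y\mid x,\beta)$ up to
$O(\log K(x,y\mid\beta))$.

The mutual information is
\[
 I(x:y)=K(x)+K(y)-K(x,y)\eqa K(x)-K(x\mid y^*).
\]
We measure the difference between the information in two strings by
\[
 d(x,y)=\max\{K(x\mid y^*),K(y\mid x^*)\}.
\]
By (\ref{e.tri}) this is a metric up to an additive constant, and by
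(\ref{e.diff}) we have $|K(x)-K(y)|\lea d(x,y)$.

\subsection{Statistic and Invariance}

A {\em precision} is a nondecreasing function $\eps$ with positive integer
values such that $\eps(k)=o(k)$ and $\eps(2k)=O(\eps(k))$. The main examples
are $1$ and $\cei{\log(k+2)}$.

\begin{definition}\label{d.inv}
A function $f:\{0,1\}^*\to\{0,1\}^*$ is a {\em statistic} with precision
$\eps$ if, for all $x$,
\[
 K(f(x)\mid x^*)=O(\eps(K(x))).
\]
It is {\em invariant} with precision $\eps$ if, for all $x,y$,
\[
 d(f(x),f(y))=O(d(x,y)+\eps(K(x))).
\]
The constants may depend on $f$. If no precision is mentioned, then
$\eps=1$.
\end{definition}

At constant precision the linear bound is no restriction. It merely says
that equivalent strings have equivalent images.

\begin{lemma}
A function $f$ is invariant iff for every $c$ there is a $c'$ such that
$d(x,y)\le c$ implies $d(f(x),f(y))\le c'$.
\end{lemma}

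\begin{pf}
Necessity is clear. For sufficiency, let $q$ encode a shortest program for
$y$ given $x^*$ together with one for $x$ given $y^*$, so that
$l(q)=O(d(x,y)+1)$. By (\ref{e.star}) we have
$d(\tup{x,q},\tup{y,q})=O(1)$. Pass from $x$ to $\tup{x,q}$ by attaching $q$
one bit at a time, then to $\tup{y,q}$, and then to $y$ by removing the
bits. Each of these $O(d(x,y)+1)$ steps has distance bounded by an absolute
constant. Apply the hypothesis to each step and add up by (\ref{e.tri}).
\end{pf}

\begin{example}
\rm
The functions $x$, $x^*$, $K(x)$ and $K(K(x))$ are invariant statistics.
The first half of $x$ is a statistic but is not invariant, since the halves
can be exchanged. Let $\Omega_i$ denote the first $i$ bits of the halting
probability $\Omega$, so that $K(\Omega_i)\gea i$ \cite{Ch75}. The function
$\Omega_{K(x)}$ is invariant, yet it neither determines $x$ nor is simple
given $K(x)^*$. So neither hypothesis of Theorem~\ref{t.main} can be
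dropped.
\end{example}

\section{Random Recodings}\label{s.count}

We obtain our recodings in two steps. A counting argument shows that
permutations with a certain decidable property exist. Exhaustive search then
finds them from a few numerical parameters, so their complexity is small.

\begin{lemma}\label{l.perm}
Let $|V|=m$ and $U\subseteq V$. For $v\in U$ let $L_v\subseteq V$ have at
most $\lambda m$ elements. A uniformly random permutation $\sigma$ of $V$
satisfies $\sigma(v)\in L_v$ for all $v\in U$ with probability at most
$(4\lambda)^{|U|}$.
\end{lemma}

\begin{pf}
Put $u=|U|$. At most $(\lambda m)^u$ restrictions of $\sigma$ to $U$ are
allowed. All restrictions are equally likely, and their number is
$m(m-1)\cdots(m-u+1)\ge(m!)^{u/m}\ge(m/4)^u$.
\end{pf}

\subsection{Scrambling}

In the next lemma, think of $z_0$ as a summary of $w$ and of $z_j$ as a
summary of the $j$th recoding of $w$. Condition (S1) says that the summary
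omits a good part of $w$, and (S4) says that the summaries keep a good part.

\begin{lemma}\label{l.scr}
Let $N,s,r,e$ be positive integers with $e\le r$ and $16r\le s\le N-r$, and
put $J=2^{2e+5}$. From these numbers one can compute permutations
$\sigma_1,\dots,\sigma_J$ of $\{0,1\}^N$ with the following property.
Let $\beta=\tup{\beta_0,N,s,r,e}$, where $\beta_0$ is any string. Suppose
that $w\in\{0,1\}^N$ and strings $z_0,\dots,z_J$ satisfy, for
$1\le j\le J$,
\begin{itemize}
\item[(S1)] $K(z_0\mid\beta)\le s$;
\item[(S2)] $K(z_0\mid w,\beta)\le e$ and
 $K(z_j\mid\sigma_j(w),\beta)\le e$;
\item[(S3)] $K(z_j\mid z_0,\beta)\le r$;
\item[(S4)] $K(\sigma_j(w)\mid z_j,\beta)\le N-s/2$.
\end{itemize}
Then $K(w\mid\beta)\lea N-e$, with an absolute constant.
\end{lemma}

\begin{pf}
Let $V=\{0,1\}^N$ and $m=2^N$. Fix sets $Z$ and $Z'$ of sizes $2^s$ and
$2^{s+r}$. A {\em scheme} consists of
\begin{itemize}
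\item sets $F(v)\subseteq Z$ and $F'(v)\subseteq Z'$ of size at most $2^e$,
for $v\in V$, and
\item sets $G(z)\subseteq Z'$ of size at most $2^r$, for $z\in Z$,
\end{itemize}
such that each element of $Z'$ lies in $F'(v)$ for at most $m2^{-s/2}$
points $v$. Let $L_v$ be the set of all $v'$ such that $F'(v')$ meets $G(z)$
for some $z\in F(v)$. Then $|L_v|\le2^{e+r-s/2}m$. The scheme {\em serves}
$v$ if $\sigma_j(v)\in L_v$ for every $j$.

We claim that for suitable permutations no scheme serves $m2^{-e}$ points.
A set of size $2^t$ has at most $2^{(t+1)q}$ subsets of size at most $q$.
Since $2^{s+r}\le m$ and $r+1\le s$, the logarithm of the number of schemes
is at most
\[
 (2\cdot2^em+2^{s+r})(s+r+1)\le6\cdot2^ems.
\]
Hence there are at most $2^{7\cdot2^ems}$ pairs of a scheme and a set
$U\subseteq V$ of size $m2^{-e}$. Choose the $\sigma_j$ independently and
uniformly. We have $e+r+2\le4r\le s/4$. By Lemma~\ref{l.perm}, a fixed
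scheme serves all of a fixed $U$ with probability at most
\[
 2^{-(s/4)|U|J}=2^{-8\cdot2^ems}.
\]
The union bound proves the claim. Take the first tuple of permutations for
which it holds.

Given $\beta$, define a scheme by
\begin{align*}
 Z&=\{z:K(z\mid\beta)\le s\},\\
 G(z)&=\{z':K(z'\mid z,\beta)\le r\},\qquad
 Z'=\textstyle\bigcup_{z\in Z}G(z),\\
 F(v)&=\{z\in Z:K(z\mid v,\beta)\le e\},\\
 F'(v)&=\{z'\in Z':K(z'\mid v,\beta)\le e,\\
 &\hspace{5.5em}K(v\mid z',\beta)\le N-s/2\}.
\end{align*}
All size bounds hold by counting, after padding $Z$ and $Z'$ with unused
elements. These sets can be enumerated from $\beta$, and therefore so can
the set of served points. That set has fewer than $2^{N-e}$ elements, and it
contains $w$ by (S1)--(S4).
\end{pf}

\subsection{Signatures}

The second lemma is used in Sections~\ref{s.expl} and~\ref{s.rigid}. It
attaches to each string $a$ a pattern of permutations from which $a$ can be
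recognized, up to a short list, even if the points are renamed and many
false edges are added. Graphs are directed and may have loops.

\begin{lemma}\label{l.sig}
Let $n,k,h,e,\mu$ be positive integers with $n<2^k$ and $k\le\mu$, and put
$J=\cei{8\mu/h}$. From these numbers one can compute permutations
$\tau_{a,j}$ of $\{0,1\}^k$, for $l(a)\le n$ and $1\le j\le J$, with the
following property. Say that $a$ {\em fits} a graph $G$ if there is a
partial map $\varphi$ from $\{0,1\}^k$ to the vertices of $G$ such that
\begin{itemize}
\item[(F1)] $\varphi$ is undefined on at most $2^{k-h-3}$ points;
\item[(F2)] every vertex has at most $2^{k-h-e-3}$ preimages;
\item[(F3)] for all $v$ and $j$, the pair
$(\varphi(v),\varphi(\tau_{a,j}(v)))$ is an edge if both entries are
defined.
\end{itemize}
If $G$ has at most $2^\mu$ vertices and out-degree at most $2^e$, then at
most $2^{\mu+e-k+1}$ strings fit $G$.
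\end{lemma}

\begin{pf}
Put $m=2^k$, and choose all permutations independently and uniformly. It
suffices to consider graphs on $\{1,\dots,2^\mu\}$. There are at most
$2^{2\mu2^{\mu+e}}$ of them with the given out-degree, and at most
$2^{2\mu m}$ partial maps $\varphi$.

Fix $G$, a string $a$, and a map $\varphi$ with (F1) and (F2). The domain of
$\varphi$ has at least $m/2$ points. For each such point $v$, condition (F3)
confines $\tau_{a,j}(v)$ to a set of size at most
\[
 2^{k-h-3}+2^e2^{k-h-e-3}=2^{-h-2}m.
\]
By Lemma~\ref{l.perm}, (F3) has probability at most
$2^{-hJm/2}\le2^{-4\mu m}$. So $a$ fits $G$ with probability at most
$2^{-2\mu m}$, and these events are independent for distinct $a$.

There are fewer than $2^{n+1}\le2^{\mu m}$ strings $a$. Hence the
probability that some $q$ of them fit $G$ is at most $2^{-\mu mq}$. For
$q=2^{\mu+e-k+1}+1$ the sum of this bound over all $G$ is less than 1. Take
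the first family of permutations with the required property.
\end{pf}

A string that fits $G$ still fits after vertices and edges are added. So an
enumeration of $G$ yields an enumeration of the strings that fit it.

\section{Invariant Statistic}\label{s.inv}

\subsection{No Proper Part Survives All Recodings}

We begin with a statement about individual strings, in which no function
occurs. Let $z$ be a part of the information in $x$ that is much more than
$K(x)$ and much less than $x$. Then some slight recoding of $x$ has no part
that even resembles $z$. Note that the tolerance $r$ enters the cost of the
recoding only through $\log r$.

\begin{theorem}\label{t.local}
There is a constant $C$ with the following property. Let $r\ge\eps\ge1$ be
integers, and let $x,z$ satisfy $K(z\mid x^*)\le\eps$ and
\[
 K(z\mid K(x)^*)\ge Cr,\qquad K(x\mid z^*)\ge Cr.
\]
Then there is a string $y$ with $d(x,y)\le C(\eps+\log r)$ such that every
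$u$ with $K(u\mid y^*)\le\eps$ has $d(z,u)>r$.
\end{theorem}

\begin{pf}
Let $A$ be a large integer and $C=A^3$. The constants hidden in $O(\cdot)$
are absolute and do not depend on $A$. Put
\begin{align*}
 \delta&=\eps+\cei{\log r}, & \eta&=\delta+\log A,\\
 e&=A\delta, & R&=A^2r.
\end{align*}
Then $\delta\le2r$ and $K(e,R)=O(\eta)$. For large $A$, each of the finitely
many terms $O(\eta)$ below is less than $e$.

{\em Step 1: an incompressible form of $x$.} Define
\begin{align*}
 k&=K(x), & p&=K(z\mid k^*), & t&=K(x\mid z^*),\\
 z_0&=\tup{z,k}^*, & b&=\tup{k,p,e,R}, & t_0&=K(x\mid z_0),
\end{align*}
and $N=K(x\mid b^*)$. By (\ref{e.add}),
\begin{equation}\label{e.z0}
 l(z_0)\eqa K(k)+p.
\end{equation}
By (\ref{e.star}) we have $K(z_0\mid x^*)=O(\eta)$ and
$K(k^*\mid z_0)=O(1)$. The latter and (\ref{e.z0}) give
$K(b\mid z_0)=O(\eta)$, and hence $K(b\mid x^*)=O(\eta)$. Four applications
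of (\ref{e.diff}), the last combined with (\ref{e.star}), now give
\begin{align}
 t&=k-K(z)+O(\eta),\label{e.t}\\
 t_0&=k-l(z_0)+O(\eta),\label{e.t0}\\
 N&=k-K(b)+O(\eta),\label{e.N}\\
 K(z_0\mid b^*)&=l(z_0)-K(b)+O(\eta)\nonumber\\
 &=N-t_0+O(\eta).\label{e.zb}
\end{align}
By (\ref{e.t}), $K(k\mid z^*)=O(\log t+\eta)$. Therefore
$l(z_0)\le K(z)+O(\log t+\eta)$, and $t_0\ge t-O(\log t+\eta)$ by
(\ref{e.t0}). Also $K(b)\le K(k)+O(\log p+\eta)$, so (\ref{e.z0}) and
(\ref{e.zb}) give $N-t_0\ge p-O(\log p+\eta)$. Since $p,t\ge A^3r$, for
large $A$ we obtain
\begin{equation}\label{e.gap}
 t_0\ge A^3r/2,\qquad N-t_0\ge3p/4.
\end{equation}

Put $s=\min\{p+e,N-R\}$. By (\ref{e.gap}), the numbers $N,s,R,e$ satisfy the
conditions of Lemma~\ref{l.scr}, with $R$ in the role of $r$. Let
$\beta=\tup{b^*,N,s,R,e}$. By (\ref{e.N}) we have
$K(\beta\mid b^*)=O(\eta)$. Let $w\in\{0,1\}^N$ be a shortest program for
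$x$ given $b^*$. Since $N\lea K(\beta\mid b^*)+K(w\mid\beta)$,
\begin{equation}\label{e.incomp}
 K(w\mid\beta)\ge N-O(\eta).
\end{equation}

{\em Step 2: the recodings.} Put $y_j=\tup{\beta,\sigma_j(w)}$. From $y_j$
and the $2e+5$ bits of $j$ we can compute $x$. The pair $x,y_j$ is described
by $b^*$, a program for $\beta$ given $b^*$, the string $w$, and $j$. Thus
$K(x,y_j)\le k+O(e)$ by (\ref{e.N}), and (\ref{e.add}) gives
\begin{equation}\label{e.close}
 d(x,y_j)=O(e).
\end{equation}
For large $A$ this is at most $C(\eps+\log r)$. Moreover
$K(y_j)=k+O(e)$, and $k$ is computable from $\beta$. Hence
\begin{equation}\label{e.ystar}
 K(y_j^*\mid y_j)=O(\log e)=O(\eta).
\end{equation}

{\em Step 3: one of them works.} Suppose that no $y_j$ has the required
property. Then for each $j$ there is a $u_j$ with
$K(u_j\mid y_j^*)\le\eps$ and $d(z,u_j)\le r$. Put $z_j=u_j^*$. We verify
(S1)--(S4), using (\ref{e.star}) freely.

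Since $K(k^*\mid b^*)=O(1)$, we have $K(z_0\mid b^*)\lea p$. By (\ref{e.zb})
and (\ref{e.gap}) we also have $K(z_0\mid b^*)\le N-2R$. Together these give
(S1).

From $w$ and $\beta$ we compute $x$ and $k$, and hence $x^*$. So
$K(z_0\mid w,\beta)=O(\eta)$. By (\ref{e.ystar}),
$K(z_j\mid\sigma_j(w),\beta)=O(\eta)$. This gives (S2).

Next, $K(z_j\mid z_0)\lea K(z^*\mid z_0)+K(z_j\mid z^*)\lea r$, which gives
(S3) with the bound $R$.

Finally, $\beta$ yields $k$, $p$ and, with $O(1)$ bits, $K(k)$. So
$K(z_0\mid z,\beta)=O(1)$ by (\ref{e.z0}). Given $z_j$ and $\beta$, we can
therefore describe successively $z$, $z_0$, $x^*$ and $y_j$. By
(\ref{e.close}) and (\ref{e.gap}),
\begin{align*}
 K(\sigma_j(w)\mid z_j,\beta)&\le r+t_0+O(e)\\
 &\le N-3p/4+O(Ar)\\
 &\le N-(p+e)/2\le N-s/2.
\end{align*}
This is (S4). Lemma~\ref{l.scr} now gives $K(w\mid\beta)\lea N-e$, which
contradicts (\ref{e.incomp}) for large $A$.
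\end{pf}

\subsection{Classification}

\begin{theorem}\label{t.main}
Let $f$ be an invariant statistic with precision $\eps$. Then one of the
following holds:
\begin{itemize}
\item[(a)] $K(x\mid f(x)^*)=O(\eps(K(x)))$ for all $x$;
\item[(b)] $K(f(x)\mid K(x)^*)=O(\eps(K(x)))$ for all $x$.
\end{itemize}
In particular, for $\eps=1$ the bounds are constants that depend only on
$f$.
\end{theorem}

\begin{pf}
Write $k=K(x)$ and
\[
 p(x)=K(f(x)\mid k^*),\qquad t(x)=K(x\mid f(x)^*).
\]
Choose an integer $c\ge1$ such that $\eps_1=c\,\eps(k)$ bounds
$K(f(y)\mid y^*)$ whenever $K(y)\le2k$. Let $r=A\eps_1$, where $A$ is a
large integer.

Suppose that $p(x)$ and $t(x)$ are both at least $Cr$. Apply
Theorem~\ref{t.local} to $x$ and $f(x)$ with parameters $\eps_1$ and $r$. We
obtain $y$ with $d(x,y)\le C(2\eps_1+\log A)$. If $k$ is large, then
$K(y)\le2k$, and therefore $d(f(x),f(y))>A\eps_1$. This contradicts
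invariance once $A$ exceeds a constant that depends only on $f$. Hence
\begin{equation}\label{e.min}
 \min\{p(x),t(x)\}=O(\eps(k)).
\end{equation}

It remains to see that the same term is small for all $x$. By (\ref{e.tri}),
\[
 p(x)+t(x)\gea K(x\mid k^*)\gea k-K(k).
\]
With (\ref{e.min}) this gives $|p(x)-t(x)|\ge k/2$ for large $k$. A step of
bounded distance changes $p$ and $t$ by $O(\eps(k))=o(k)$, by invariance and
(\ref{e.tri}). So for large $k$ it preserves the sign of $p-t$.

Any two strings $x,x'$ are joined by such steps: attach $x'$ to $x$ bit by
bit, exchange the components of $\tup{x,x'}$, and remove $x$ bit by bit.
Every string on the way has complexity $\gea\min\{K(x),K(x')\}$. Thus $p-t$
has the same sign on all but finitely many strings, and (\ref{e.min}) gives
(a) or (b).
\end{pf}

With logarithmic precision, (b) says simply that $K(f(x))=O(\log K(x))$.

\subsection{Invariant Sufficient Statistic}

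\begin{corollary}\label{c.suff}
Suppose that a rule assigns to every $x$ a set $S_x$ that is optimal for
$x$, with a fixed constant and in a fixed format, implicit or explicit.
Suppose also that the function $f(x)=S_x^*$ is invariant. Then either
$d(f(x),x)=O(1)$ for all $x$, or $d(f(x),K(x))=O(1)$ for all $x$. In the
explicit format only the first case occurs.
\end{corollary}

\begin{pf}
We recall two observations from \cite{GTV}. First,
$K(S_x^*,x)\lea l(S_x^*)+\log|S_x|\eqa K(x)$, so $f$ is a statistic by
(\ref{e.add}). Second, $S_x^*$ yields its own length and
$\lfloor\log|S_x|\rfloor$, so $K(K(x)\mid f(x))=O(1)$. Now apply
Theorem~\ref{t.main}.

In the second case $K(S_x)=O(\log l(x))$ for all long $x$. But there are
arbitrarily long strings all of whose explicit optimal sets have complexity
linear in their length \cite{Sh83,GTV}.
\end{pf}

The first case is realized by $\{x\}$. The second is realized by the
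implicit minimal sufficient statistic $S^{K(x)}$ of \cite{GTV}.

\section{Explicit Recodings and Non-Stochastic Objects}\label{s.expl}

The program that turns $x^*$ into $x$ does not halt on all inputs. We now
exclude recodings of this kind, in the spirit of \cite{Ve16}. For a
permutation $\pi$ of $\{0,1\}^n$, let $K(\pi)$ be the complexity of its
complete table. Likewise, $K(S)$ is now the complexity of the list of the
elements of $S$. Throughout, $n\ge2$.

\begin{definition}
A string-valued function $f$ on $\{0,1\}^n$ is {\em explicitly
$c$-invariant} if
\[
 K(f(\pi(x))\mid f(x))\le c\,(K(\pi)+\log n)
\]
for all $x$ and all permutations $\pi$ of $\{0,1\}^n$. A string $\gamma$ is
a {\em key} for $f$ if $K(f(x)\mid x,\gamma)\le c\log n$ for all $x$. If the
empty string is a key, then $f$ is a {\em $c$-statistic}.
\end{definition}

We always take $c$ so large that the table of $f$ is a key. The next theorem
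therefore applies to every explicitly invariant function, even if $f(x)$ is
very complex given $x$.

\subsection{The Dichotomy}

\begin{theorem}\label{t.expl}
For every $c$ there is a $C$ such that, for every $n$, every explicitly
$c$-invariant function $f$ on $\{0,1\}^n$ satisfies one of the following:
\begin{itemize}
\item[(a)] $K(x\mid f(x))\le C\log n$ for all $x$;
\item[(b)] for every key $\gamma$ and all $x\in S\subseteq\{0,1\}^n$,
\[
 K(f(x)\mid\gamma)\le C\,(K(S)+\delta+\log n),
\]
where $\delta=\max\{0,\log|S|-K(x\mid\gamma)\}$.
\end{itemize}
\end{theorem}

In case (a) we call $f$ {\em lossless}. In the proof all constants depend on
$c$ only. We may assume that $n$ exceeds any such constant, since otherwise
(a) is trivial.

Fix $f$ and a key $\gamma$. A {\em split} is a pair $(a,w)$ whose
concatenation $aw$ has length $n$. With a split we associate $N=l(w)$ and
\begin{align*}
 \Delta&=\max\{\cei{\log n},\,N-K(w\mid a,\gamma)\},\\
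 p&=K(f(aw)\mid a,\gamma),\\
 t&=K(w\mid f(aw),a,\gamma).
\end{align*}
Since $\gamma$ is a key, conditional additivity gives
\begin{equation}\label{e.sum}
 p+t=K(w\mid a,\gamma)+O(\log n)=N+O(\Delta).
\end{equation}

\begin{lemma}\label{l.split}
There is a constant $C_1$ such that $\min\{p,t\}\le C_1\Delta$ for every
split.
\end{lemma}

\begin{pf}
Suppose that $p,t\ge A^3\Delta$ for a large integer $A$. Put $e=A\Delta$,
$r=A^2\Delta$ and $s=p+e$. By (\ref{e.sum}) these numbers satisfy the
conditions of Lemma~\ref{l.scr}. In particular they are at most $n$, and can
be described in $O(\log n)$ bits. Take $\beta_0=\tup{a,\gamma}$,
$z_0=f(aw)$ and $z_j=f(a\sigma_j(w))$.

Condition (S1) holds by the choice of $s$, and (S2) holds because $\gamma$
is a key. The permutation of $\{0,1\}^n$ that applies $\sigma_j$ to the last
$N$ bits has complexity $O(e)$, and so has its inverse. Hence
$K(z_j\mid z_0)$ and $K(z_0\mid z_j)$ are $O(e)$. The first bound gives
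(S3). The second, with (\ref{e.sum}), gives
\[
 K(\sigma_j(w)\mid z_j,\beta)\le t+O(e)=N-p+O(e),
\]
and hence (S4). So $K(w\mid a,\gamma)\le N-e+O(\log n)<N-\Delta$, contrary
to the definition of $\Delta$.
\end{pf}

\begin{lemma}\label{l.sign}
There is a constant $C_2$ such that $p-t$ has the same sign on all splits
with $N\ge C_2\Delta$.
\end{lemma}

\begin{pf}
By (\ref{e.sum}) and Lemma~\ref{l.split}, $|p-t|\ge N-O(\Delta)$. Consider
two kinds of moves: flipping one bit of $w$, and transferring the first bit
of $w$ to the end of $a$. Each changes $p$ and $t$ by $O(\log n)$. For the
first kind this follows from invariance, since flipping a given bit is an
involution of complexity $O(\log n)$. So there is a constant $C'$ such that
a move between splits with $N\ge C'\Delta$ preserves the sign.

First let $(a,w_1)$ and $(a,w_2)$ both satisfy $N\ge C_2\Delta$. Choose $w'$
of length $N$ with $K(w'\mid a,\gamma,w_1,w_2)\ge N$. Let $v$ consist of the
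first $i$ bits of $w_1$ followed by the last $N-i$ bits of $w'$. By
conditional additivity,
\[
 K(v\mid a,\gamma)\ge(i-\Delta(a,w_1))+(N-i)-O(\log n).
\]
Thus $\Delta(a,v)=O(\Delta(a,w_1))$. If $C_2$ is large enough, all these
splits satisfy $N\ge C'\Delta$, and consecutive ones differ in at most one
bit. So $(a,w_1)$ has the sign of $(a,w')$, and the same is true of
$(a,w_2)$. Consequently every prefix $a$ with
$n-l(a)\ge C_2\cei{\log n}$ has a well-defined sign.

Now let $a$ and $a\xi$ be two such prefixes, where $\xi$ is a bit. Choose
$w$ of length $n-l(a)-1$ with $K(w\mid a\xi,\gamma)\ge l(w)$. As $n$ is
large, the splits $(a\xi,w)$ and $(a,\xi w)$ both have
$\Delta=\cei{\log n}$. They differ by one move, so $a$ and $a\xi$ have the
same sign. By induction, all these prefixes have the sign of the empty one.
\end{pf}

\begin{pf}
({\em of Theorem~\ref{t.expl}})
Suppose that (b) fails for some $\gamma,x,S$, with $C$ large compared with
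$C_1$ and $C_2$. We use this key $\gamma$ in the definitions above.

{\em Step 1: the common sign is positive.} Put $E=K(S)+\delta+\log n$,
$N=\cei{\log|S|}$ and $a=0^{n-N}$. From $S$ we can compute a permutation
$\pi$ that maps $S$ into the set of strings with prefix $a$. Write
$\pi(x)=aw$. Then
\[
 K(w\mid a,\gamma)\ge K(x\mid\gamma)-K(S)-O(\log n),
\]
so this split has $\Delta=O(E)$. Invariance under $\pi^{-1}$ gives
\[
 p\ge K(f(x)\mid\gamma)-O(E)\ge(C-O(1))E.
\]
Hence $t<p$ by Lemma~\ref{l.split}, and $N\ge C_2\Delta$ by (\ref{e.sum}).
The two lemmas now imply that
\begin{equation}\label{e.fine}
 t\le C_1\Delta\quad\text{for every split with }N\ge C_2\Delta.
\end{equation}

{\em Step 2: decoding without the key.} Let $x$ now be an arbitrary string
of length $n$. Choose integer constants $C_3,C_4,C_5$, each large compared
with those before it. Apply Lemma~\ref{l.sig} with $h=1$ and
\[
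 e=C_3\cei{\log n},\quad k=C_4\cei{\log n},\quad\mu=C_5\cei{\log n}.
\]
As $n$ is large, $J=8\mu\le n$. Write $x=aw$ with $l(w)=k$. Let $G$ have as
vertices the strings $q$ with $K(q\mid f(x))\le\mu$, and an edge from $q$ to
$q'$ if $K(q'\mid q)\le e$. For $v\in\{0,1\}^k$ with
$K(v\mid a,\gamma)\ge k-4$, put $\varphi(v)=f(av)$. We check that $a$ fits
$G$ by means of $\varphi$.

Adding $v\oplus w$ to the last $k$ bits is a permutation of complexity
$O(k)$ that takes $x$ to $av$. So $\varphi(v)$ is a vertex, by the choice of
$C_5$. Condition (F1) holds by counting.

If $\varphi(v)$ is defined, then the split $(a,v)$ has
$\Delta=\cei{\log n}$, and (\ref{e.fine}) gives
$K(v\mid\varphi(v),a,\gamma)\le C_1\cei{\log n}$. This is at most $k-e-4$ by
the choice of $C_4$, so (F2) holds.

The map $a'v\mapsto a'\tau_{a',j}(v)$, where $a'$ ranges over all prefixes
of length $n-k$, is a permutation of $\{0,1\}^n$. It is determined by the
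numbers $n,k,e,\mu,j$, all at most $n$. Its complexity is therefore
$O(\log n)$, with a constant independent of $C_3,C_4,C_5$. So invariance
gives (F3), by the choice of $C_3$.

The graph $G$ can be enumerated from $f(x)$ and the parameters. By
Lemma~\ref{l.sig}, $K(a\mid f(x))=O(\log n)$. Adding the $k$ bits of $w$
gives $K(x\mid f(x))=O(\log n)$, with a constant that does not depend on
$C$. This is (a), if $C$ was chosen large enough.
\end{pf}

\subsection{The Largest Amount of Invariant Structure}

For $x$ of length $n$, the finite set version of the {\em coarse
sophistication} of \cite{AF09} is
\[
 \csoph(x)=\min_{x\in S\subseteq\{0,1\}^n}
 \{2K(S)+\cei{\log|S|}-K(x)\},
\]
where a negative value is replaced by 0. It charges for the complexity of a
model and for the excess length of its two-part code. Up to logarithmic
terms, it is large just for the non-stochastic objects \cite{VV04,VS17}. We
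can now characterize its order of magnitude without reference to models.

\begin{theorem}\label{t.soph}
(i) For every $c$, every explicitly $c$-invariant $c$-statistic $f$ on
$\{0,1\}^n$ that is not lossless satisfies, for all $x$,
\[
 K(f(x))=O(\csoph(x)+\log n),
\]
with a constant that depends only on $c$.

(ii) There is a $c$ such that, for all large $n$, the function
$f(x)=\Omega_{\csoph(x)}$ is an explicitly $c$-invariant $c$-statistic on
$\{0,1\}^n$ that is not lossless. It satisfies $K(f(x))\gea\csoph(x)$ for
all $x$.
\end{theorem}

\begin{pf}
(i) Apply Theorem~\ref{t.expl}(b) to the empty key and to a set $S$ that
attains $\csoph(x)$. Since $K(x)\lea K(S)+\log|S|$, we have
$K(S)+\delta\lea\csoph(x)$.

(ii) The lower bound follows from $K(\Omega_i)\gea i$. The set $\{x\}$ shows
that $\csoph(x)\lea K(x)=O(n)$. Replacing $S$ by its image under $\pi$ or
$\pi^{-1}$ shows that $|\csoph(\pi(x))-\csoph(x)|\lea3K(\pi)$. For
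$i,j=O(n)$ we have $K(\Omega_i\mid\Omega_j)\le|i-j|+O(\log n)$. Hence $f$ is
explicitly invariant. If $K(x)\ge n$, then $\csoph(x)=O(\log n)$, so $f$ is
not lossless.

To see that $f$ is a statistic we use the standard models of \cite{GTV}, in
their well-known relation to $\Omega$ \cite{VV04,VS17}. Let $\omega_T$ be
the sum of $2^{-l(q)}$ over the first $T$ programs $q$ to halt, and let
$o_i<\Omega$ be the binary fraction $0.\Omega_i$. Let $k=K(x)$, and let
$x^*$ be the $T$th program to halt. Take the largest $i\le k$ with
$o_i\le\omega_T$. Then $\Omega_i$ consists of the first $i$ bits of
$\omega_T$, so $K(\Omega_i\mid x)=O(\log n)$. It remains to show that
$\csoph(x)\le i+O(\log n)$.

If $i=k$, the set $\{x\}$ shows this. Otherwise let $S$ consist of the
$n$-bit outputs of the $k$-bit programs whose ranks $T'$ in the halting
order satisfy $o_i\le\omega_{T'}<o_{i+1}$. This set contains $x$, has at
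most $2^{k-i}$ elements, and can be listed from $\Omega_{i+1}$, $k$ and $n$.
Therefore
\[
 \csoph(x)\le2i+(k-i)-k+O(\log n),
\]
as required.
\end{pf}

\section{Algorithmic Versus Probabilistic}\label{s.prob}

A function $f$ is sufficient in the probabilistic sense if
$I(\Theta;f(X))=I(\Theta;X)$, where $\Theta$ is the parameter and $X$ the
sample. One might hope for a single invariant function that discards noise
and is nearly sufficient for many simple experiments. In fact an explicitly
invariant function that is not lossless keeps almost nothing about the
parameter of any simple experiment.

\begin{theorem}\label{t.prob}
Let $f$ be an explicitly $c$-invariant function on $\{0,1\}^n$ that is not
lossless. Let $X$ have a rational-valued probability mass function $P$ on
$\{0,1\}^n$, and let $\Theta$ be any random variable jointly distributed
with $X$. Then
\[
 I(\Theta;f(X))\le H(f(X))=O(K(P)+\log n),
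\]
with a constant that depends only on $c$.
\end{theorem}

\begin{pf}
Let $\gamma$ be the table of $f$. For $x$ with $P(x)>0$ put
$i=\min\{n,\cei{-\log P(x)}\}$. Let $S$ consist of the $2^i$ most probable
strings, with ties broken lexicographically. Then $x\in S$ and
$K(S)\le K(P)+O(\log n)$. Since $\max\{0,u\}\le2^u$, the number $\delta$ in
Theorem~\ref{t.expl}(b) satisfies
\[
 \delta\le1+2^{-K(x\mid\gamma)}/P(x).
\]
By the Kraft inequality its expectation is at most 2. So the expectation of
$K(f(X)\mid\gamma)$ is $O(K(P)+\log n)$. This is the expected length of a
prefix code for $f(X)$, and hence an upper bound on $H(f(X))$.
\end{pf}

\begin{corollary}
Every one-to-one explicitly $c$-invariant function on $\{0,1\}^n$ satisfies
$K(x\mid f(x))=O(\log n)$ for all $x$.
\end{corollary}

\begin{pf}
For uniform $X$ we have $H(f(X))=n$. By Theorem~\ref{t.prob}, $f$ is
lossless or $n$ is bounded in terms of $c$.
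\end{pf}

Thus a code that respects simple recodings can be deciphered by a short
program that has never seen the code book.

\section{Rigidity of Mutual Information}\label{s.rigid}

By the law of information non-increase, reversible algorithmic processing
preserves mutual information. We show that nothing else does. No
computability of any kind is assumed of $f$.

\begin{theorem}\label{t.rigid}
There is a constant $C$ with the following property. Let $f$ be any function
from strings to strings, let $x$ be a string, and let $\eps\ge1$ be an
integer. Suppose that
\[
 |I(f(y):f(y'))-I(y:y')|\le\eps
\]
for all $y,y'$ of complexity at most $K(x)+C(\log K(x)+\eps)$. Then
$d(x,f(x))\le C\eps$.
\end{theorem}

\begin{pf}
For strings in the given range, the case $y=y'$ gives
$|K(f(y))-K(y)|\lea\eps$. Consequently
\begin{equation}\label{e.iso}
 |K(f(y)\mid f(y')^*)-K(y\mid y'^*)|\lea2\eps.
\end{equation}
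Put $n=K(x)$, $a=x^*$ and $e=2\eps+c_0$, where $c_0$ is a large absolute
constant. Apply Lemma~\ref{l.sig} with
\[
 h=2e+3+\cei{\log(n+1)},\quad k=2h,\quad\mu=k+2e.
\]
Here $\mu\le3h$, so $J\le24$.

For $v\in\{0,1\}^k$ let $y_v=\tup{a,v}$. Then
$K(y_v\mid x^*)\lea k+K(e)$, so $y_v$ lies in the given range if $C$ is
large. The lengths of $a$ and $v$ determine all the parameters, and $J$ is
bounded. Hence $K(y_{v'}\mid y_v)=O(1)$ whenever $v'=\tau_{a,j}(v)$, with a
constant independent of $c_0$.

Let $G$ have as vertices the strings $q$ with $K(q\mid f(x)^*)\le\mu$, and
an edge from $q$ to $q'$ if $K(q'\mid q)\le e$. Put $\varphi(v)=f(y_v)^*$
for every $v$, so that (F1) is trivial. By (\ref{e.star}) and (\ref{e.iso}),
\begin{align*}
 K(\varphi(v)\mid f(x)^*)&\lea k+K(e)+2\eps,\\
 K(\varphi(\tau_{a,j}(v))\mid\varphi(v))&\lea2\eps.
\end{align*}
For large $c_0$ the first line shows that $\varphi(v)$ is a vertex, and the
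second gives (F3). If $\varphi(v')=\varphi(v)$, then (\ref{e.iso}) gives
$K(y_{v'}\mid y_v^*)\le e$. So a vertex has at most $2^e\le2^{k-h-e-3}$
preimages, which is (F2).

Thus $x^*$ is among the at most $2^{3e+1}$ strings that fit $G$. These can
be enumerated from $f(x)^*$, $e$ and $n$, and $n=l(f(x)^*)+O(\eps)$.
Therefore $K(x\mid f(x)^*)=O(\eps)$. By (\ref{e.diff}), also
$K(f(x)\mid x^*)=O(\eps)$.
\end{pf}

\begin{corollary}
A function $f$ satisfies $I(f(x):f(y))\eqa I(x:y)$ for all $x,y$ iff
$K(f(x)\mid x^*)\eqa K(x\mid f(x)^*)\eqa0$ for all $x$.
\end{corollary}

\begin{pf}
Necessity is Theorem~\ref{t.rigid}. For sufficiency, (\ref{e.diff}) gives
$K(f(x))\eqa K(x)$, and (\ref{e.tri}) gives
$K(f(x)\mid f(y)^*)\eqa K(x\mid y^*)$.
\end{pf}

\section{Conclusion}

In \cite{GTV} the minimal sufficient statistic was found to express only the
complexity of the data in the implicit format, and to be large only for
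exceptional data in the explicit format. We have shown that both findings
hold for every statistic that has the corresponding invariance and is not
lossless. Under all recodings, nothing beyond $K(x)$ survives. Under
explicit recodings, the amount that can survive is of the order of coarse
sophistication, up to a logarithmic term. So the notions that grew out of
Kolmogorov's proposal already capture as much as these invariance
requirements permit. A theory that finds more in ordinary data, while still
discarding something, has to prefer some encodings to others. The
restriction of the model class recommended in \cite{GTV} is one way to do
so.

Three questions remain open here. First, our permutations are found by
exhaustive search, so the results do not cover statistics that are invariant
only under polynomial-time recodings. Second, Theorem~\ref{t.soph} bounds
how much an explicitly invariant statistic can retain of a non-stochastic
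object, but does not list the parts that can be retained. Third, a lossless
invariant function that is not a statistic may add information to $x$, as
$\tup{x,\Omega_{K(x)}}$ does. We do not know how to classify what can be
added; this would correspond to the second part of Martin's conjecture.

\begin{thebibliography}{99}

\bibitem{ABST}
L. Antunes, B. Bauwens, A. Souto, and A. Teixeira, Sophistication vs logical
depth, {\em Theory Comput. Syst.}, 60 (2017); arXiv:1304.8046.

\bibitem{AF09}
L. Antunes and L. Fortnow, Sophistication revisited, {\em Theory Comput.
Syst.}, 45 (2009), 150--161.

\bibitem{BGLVZ}
C.H. Bennett, P. G\'acs, M. Li, P.M.B. Vit\'anyi, and W.H. Zurek,
Information distance, {\em IEEE Trans. Inform. Theory}, 44 (1998),
1407--1423.

\bibitem{BRA15}
P. Bloem, S. de Rooij, and P. Adriaans, Two problems for sophistication,
{\em Proc. 26th Conf. Algorithmic Learning Theory}, 2015.

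\bibitem{Ch75}
G.J. Chaitin, A theory of program size formally identical to information
theory, {\em J. ACM}, 22 (1975), 329--340.

\bibitem{Fi22}
R.A. Fisher, On the mathematical foundations of theoretical statistics,
{\em Philos. Trans. Roy. Soc. London, Ser. A}, 222 (1922), 309--368.

\bibitem{Ga74}
P. G\'acs, On the symmetry of algorithmic information, {\em Soviet Math.
Dokl.}, 15 (1974), 1477--1480.

\bibitem{GTV}
P. G\'acs, J.T. Tromp, and P.M.B. Vit\'anyi, Algorithmic statistics,
{\em IEEE Trans. Inform. Theory}, 47 (2001), 2443--2463;
arXiv:math/0006233.

\bibitem{GP14}
D. Gavinsky and P. Pudl\'ak, Partition expanders, {\em Proc. 31st Symp.
Theoretical Aspects of Computer Science}, 2014; arXiv:1401.5781.

\bibitem{HH22}
H. Hatami and P. Hatami, The implicit graph conjecture is false, {\em Proc.
63rd IEEE Symp. Foundations of Computer Science}, 2022.

\bibitem{Hu25}
M. Hutter, Properties of algorithmic information distance,
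arXiv:2507.21988, 2025.

\bibitem{Le74}
L.A. Levin, Laws of information conservation (nongrowth) and aspects of the
foundation of probability theory, {\em Problems Inform. Transmission}, 10
(1974), 206--210.

\bibitem{LV}
M. Li and P.M.B. Vit\'anyi, {\em An Introduction to Kolmogorov Complexity
and Its Applications}, 4th ed., Springer, 2019.

\bibitem{LS}
P. Lutz and B. Siskind, Part 1 of Martin's conjecture for order-preserving
and measure-preserving functions, arXiv:2305.19646, 2023.

\bibitem{Sh83}
A.Kh. Shen, The concept of $(\alpha,\beta)$-stochasticity in the Kolmogorov
sense, and its properties, {\em Soviet Math. Dokl.}, 28 (1983), 295--299.

\bibitem{SS88}
T.A. Slaman and J.R. Steel, Definable functions on degrees, in {\em Cabal
Seminar 81--85}, Lecture Notes in Math. 1333, Springer, 1988, 37--55.

\bibitem{Ve16}
N. Vereshchagin, Algorithmic minimal sufficient statistics: a new approach,
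{\em Theory Comput. Syst.}, 58 (2016), 463--481.

\bibitem{VS17}
N. Vereshchagin and A. Shen, Algorithmic statistics: forty years later,
arXiv:1607.08077, 2016.

\bibitem{VV04}
N. Vereshchagin and P.M.B. Vit\'anyi, Kolmogorov's structure functions and
model selection, {\em IEEE Trans. Inform. Theory}, 50 (2004), 3265--3290.

\end{thebibliography}

\end{document}
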